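\documentclass[a4paper,10pt]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{xspace}
\usepackage[margin=3cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\abs}[1]{\left\vert #1 \right\vert}
\newcommand{\norm}[1]{\left\Vert #1 \right\Vert}

\newcommand{\SAT}{\textsc{Max 2-Sat}\xspace}
\newcommand{\SATF}{{\normalfont SAT/Flip}\xspace}
\newcommand{\KM}{\textsc{Discrete $K$-Means}\xspace}
\newcommand{\KMS}{{\normalfont DKM/Swap}\xspace}
\newcommand{\MUFL}{\textsc{Metric Uncapacitated Facility Location}\xspace}
\newcommand{\MUFLS}{{\normalfont MUFL/Swap}\xspace}
\newcommand{\pkm}{\phi_{KM}}
\newcommand{\pfl}{\phi_{FL}}

\newtheorem{definition}{Definition}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}
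\newtheorem{proposition}[definition]{Proposition}

\begin{document}

\begin{center}
	{\LARGE \textbf{A Short Proof of Tight PLS-Completeness of Single-Swap for Metric Facility Location and Discrete $K$-Means}\par}
	\bigskip

	Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
	Single-swap is a standard local search heuristic for metric facility location and for discrete $K$-means.
	Brauer proved that it is tightly PLS-complete for both problems.
	We give a short proof of this theorem, in which one explicit point set serves for both reductions.
	The points lie near the vertices of a large regular simplex, at most two at each vertex, and the structure of the local optima can be read off a table of five numbers.
	The proof needs no embedding theorem and no case analysis of the literals around a clause.
	It also covers the unweighted problems.
\end{abstract}

\section{Introduction}

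In a facility location problem we open some locations, and each client pays its distance to the closest of them.
The number of open locations is kept small either by charging for each one or by fixing it in advance.
We consider one problem of each kind, \MUFL (MUFL) and \KM (DKM), and study how hard it is to find a solution that no small change improves.

\subsection{Problem Definitions}

An instance of MUFL consists of clients $C$ with positive integer weights $\omega$, facilities $F$ with opening costs $f$, and a metric $d$ on $C\cup F$.
A solution is a nonempty set $O\subseteq F$ of \emph{open} facilities, and it costs
\[ \pfl(O) = \sum_{p\in C} \omega(p)\min_{o\in O} d(p,o) + \sum_{o\in O} f(o) \ . \]
(Admitting $O=\emptyset$ at infinite cost would change nothing below.)

An instance of DKM consists of a finite set $C\subset\R^D$ with positive integer weights $\omega$, and an integer $K$.
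A solution is a set $O\subseteq C$ of exactly $K$ open points, and it costs
\[ \pkm(O) = \sum_{p\in C} \omega(p)\min_{o\in O} \norm{p-o}^2 \ . \]
Both costs are to be minimized, and all input numbers are rationals written in binary.
An instance is \emph{unweighted} if $\omega\equiv 1$.

\subsection{Local Search}

A \emph{swap} closes one location and opens another.
In \KMS, the neighbours of a solution are obtained by one swap.
In \MUFLS, they are obtained by one swap, by opening one facility, or by closing one facility.
These neighbourhoods have polynomial size and costs can be computed exactly in polynomial time, so both problems belong to the class PLS of \cite{JPY88}.

The \emph{transition graph} of an instance has the solutions as its vertices and an edge from each solution to each strictly better neighbour.
Its sinks are the local optima.
As in \cite{Bra17a}, we call a PLS-complete problem \emph{tightly} PLS-complete if it has two further properties.
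There are instances with a solution whose distance from every sink is exponential, and it is PSPACE-complete to find the local optimum that local search reaches from a given start.
Tight PLS-reductions, whose definition we recall in Section~\ref{sec:prelim}, preserve tight PLS-completeness \cite{PSY90,SY91}.

\subsection{Related Work}

Local optima of single-swap are within a constant factor of the optimum, by results of Arya et al.\ for MUFL \cite{AGK04} and of Kanungo et al.\ for $K$-means \cite{KMN04}.
The PLS complexity of the related $p$-median problem was studied by Alekseeva, Kochetov and Plyasunov \cite{AKP08}.

Brauer proved that \MUFLS and \KMS are tightly PLS-complete \cite{Bra17a}.
He then extended this to unweighted instances by encoding the weights in the distances \cite{Bra17b}.
A journal version appeared as \cite{Bra19}; our comparisons refer to the two arXiv texts.
Both reduce from \SAT, with one table of distances for MUFL and another for DKM.
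The DKM distances are all chosen close to $1$, so that Schoenberg's criterion \cite{Sch38} shows them to be squared Euclidean, and coordinates are recovered by the method of \cite{Tor52}.
Local optima are shown to encode truth assignments by two exchange arguments for MUFL and by a separate analysis with four cases for DKM.

Manthey, Morawietz, van Rhijn and Sommer proved PLS-hardness of the Hartigan--Wong method for $K$-means, a different heuristic, by constructing their instances directly in Euclidean space \cite{MMRS24}.
Awasthi, Charikar, Krishnaswamy and Sinop represent an edge of a graph by the sum of two unit vectors in their proof that $K$-means is hard to approximate \cite{ACKS15}.
We use a scaled version of this device for clauses.

\subsection{Our Contribution}

We give a simpler proof of the main theorem of \cite{Bra17a}, which also yields its strengthening in \cite{Bra17b}.

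\begin{theorem}\label{thm:main}
	Both \MUFLS and \KMS are tightly PLS-complete, and they remain so on unweighted instances.
\end{theorem}

The outline is Brauer's.
We reduce from \SAT, use one point for each literal and each clause, encode clause weights in distances, and single out the \emph{reasonable} solutions, which correspond to truth assignments.

What we change is the geometry.
Instead of making all distances nearly equal, we keep each literal close to its negation and put all other pairs of points far apart.
Such a point set can be written down in coordinates, so there is nothing to embed.
Its squared distances form a metric, so it serves for both problems.
Most importantly, the leading term of the cost does not depend on which literals occur in which clauses.
Hence the single estimate \eqref{eq:rough} replaces the cost calculations in all the exchange arguments.
It also shows that local search never leaves the reasonable solutions, which is the fact needed for tightness.

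Section~\ref{sec:mufl} treats MUFL, and Section~\ref{sec:km} deduces the result for DKM.

\section{Preliminaries}\label{sec:prelim}

An instance $(B,w)$ of \SAT consists of a set $B$ of clauses over variables $x_1,\dots,x_N$, where $N\geq 1$.
Each clause $b$ is a set of at most two literals and has a positive integer weight $w(b)$.
We write $w(B,T)$ for the total weight of the clauses satisfied by a truth assignment $T$.
In \SATF this quantity is maximized, and two assignments are neighbours if they differ in exactly one variable.
The only hardness result we use is the one from which \cite{Bra17a} starts.

\begin{theorem}[\cite{SY91}]\label{thm:sat}
	The problem \SATF is tightly PLS-complete.
\end{theorem}

Dividing all weights by the largest one does not change the transition graph, so from now on the weights are rationals with $0<w(b)\leq 1$.

A \emph{PLS-reduction} is a pair $(\Phi,\Psi)$ of polynomial-time maps.
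The map $\Phi$ sends an instance $I$ of one problem to an instance $\Phi(I)$ of the other.
The map $\Psi$, given $I$, sends solutions of $\Phi(I)$ to solutions of $I$, and local optima to local optima.
The reduction is \emph{tight} if for each $I$ there is a set $\cR$ of solutions of $\Phi(I)$ with the following properties.
\begin{enumerate}
	\item[(T1)] Every local optimum of $\Phi(I)$ lies in $\cR$.
	\item[(T2)] Given a solution $T$ of $I$, some $O\in\cR$ with $\Psi(O)=T$ can be found in polynomial time.
	\item[(T3)] If a directed path in the transition graph of $\Phi(I)$ leads from $O\in\cR$ to $O'\in\cR$ and has no inner vertex in $\cR$, then $\Psi(O)=\Psi(O')$ or $(\Psi(O),\Psi(O'))$ is an edge of the transition graph of $I$.
\end{enumerate}

\section{The Facility Location Reduction}\label{sec:mufl}

\begin{proposition}\label{prop:mufl}
	There is a tight PLS-reduction from \SATF to unweighted \MUFLS.
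\end{proposition}

We describe the reduction, prove that it is correct, and then check tightness.

\subsection[Construction of Phi and Psi]{Construction of $\Phi$ and $\Psi$}\label{subsec:construction}

Let $C$ consist of the $2N$ literals and the clauses of $B$.
Partition $C$ into \emph{groups}: a group $\{x_n,\bar x_n\}$ for each variable and a group $\{b\}$ for each clause.
Let $G(p)$ be the group of $p$.
We use one coordinate for each literal $\ell$ and one for each group $G$, with unit vectors $e_\ell$ and $e_G$.
Identify $p\in C$ with the rational point
\[ 2\abs{C}\, e_{G(p)} + u_p \ , \qquad\text{where}\quad u_\ell = e_\ell \ \text{ for a literal $\ell$,}\quad u_b = w(b)\sum_{\ell\in b} e_\ell \ \text{ for a clause $b$.} \]
Put $W=4\abs{C}^2$ and $d(p,q)=\norm{p-q}^2$.
The instance $\Phi(B,w)$ has the unweighted clients $C$, the facilities $F=C$, the distance $d$, and the opening cost $f\equiv 3W$.
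For a solution $O$, let $\Psi(O)=T_O$ be the assignment in which $x_n$ is true exactly when $x_n\in O$.
Both maps are computable in polynomial time.

The distances are $d(x_n,\bar x_n)=2$ within a group, and
\begin{equation}\label{eq:dist}
	d(p,q) = 2W + \norm{u_p-u_q}^2 \in [2W,\,2W+4] \qquad\text{if } G(p)\neq G(q) \ ,
\end{equation}
because the vectors $u_p$ have nonnegative entries and squared length at most $2$.
In particular, for a literal $\ell\notin G(p)$,
\begin{equation}\label{eq:literal}
	d(p,\ell) = 2W + 1 + \norm{u_p}^2 - 2\langle u_p,e_\ell\rangle \ .
\end{equation}

To see that $d$ is a metric, take three distinct points.
If they lie in three different groups, then all three distances lie in $[2W,4W]$ by \eqref{eq:dist}.
Otherwise the points are $x_n$, $\bar x_n$ and some $p$.
Then $d(x_n,\bar x_n)=2$ is the smallest distance, and the other two differ by at most $2$ by \eqref{eq:literal}, since the entries of $u_p$ lie in $[0,1]$.
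Either way the triangle inequality holds.

\subsection[(Phi,Psi) is a PLS-Reduction]{$(\Phi,\Psi)$ is a PLS-Reduction}

\begin{definition}
	The \emph{quota} of a variable group is $1$, and the quota of a clause group is $0$.
	A solution is \emph{reasonable} if the number of open points in each group equals its quota.
	The set of reasonable solutions is denoted by $\cR$.
\end{definition}

Thus a reasonable solution $O$ is precisely the set of literals that are true under $T_O$.

\begin{lemma}\label{lem:iso}
	The map $\Psi$ is an isomorphism from the subgraph of the transition graph induced by $\cR$ onto the transition graph of $(B,w)$.
\end{lemma}

\begin{proof}
	The map $\Psi$ is a bijection from $\cR$ to the truth assignments.
	Two distinct reasonable solutions are neighbours exactly when one arises from the other by swapping a literal for its negation, that is, when their assignments are neighbours.
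	It remains to compare costs.

	Let $O\in\cR$.
	The opening cost is $3WN$, and each of the $N$ closed literals pays $2$ to reach its negation.
	By \eqref{eq:literal}, a clause $b$ pays $2W+1+\norm{u_b}^2$ if it contains no open literal, and $2w(b)$ less if it contains one.
	Hence
	\[ \pfl(O) = A - 2\,w(B,T_O) \ , \]
	where $A$ does not depend on $O$.
\end{proof}

The next lemma, proved in Section~\ref{subsec:proof}, deals with all other solutions.

\begin{lemma}\label{lem:reasonable}
	\leavevmode
	\begin{enumerate}
		\item[(a)] Every reasonable solution is strictly cheaper than every unreasonable solution.
		\item[(b)] Every local optimum is reasonable.
	\end{enumerate}
\end{lemma}

\begin{corollary}\label{cor:correct}
	The map $\Psi$ sends local optima to local optima.
\end{corollary}

\begin{proof}
	A sink $O$ lies in $\cR$ by Lemma~\ref{lem:reasonable}(b), so $T_O$ is a sink by Lemma~\ref{lem:iso}.
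\end{proof}

\subsection{Proof of Lemma~\ref{lem:reasonable}}\label{subsec:proof}

Let $O$ be any solution.
A client pays at most $2$ if its group contains an open point, and by \eqref{eq:dist} it pays between $2W$ and $2W+4$ otherwise.
Since $4\abs{C}<W$, the integer
\[ h(O) = 3\abs{O} + 2\abs{\{p\in C : G(p)\cap O=\emptyset\}} \]
satisfies
\begin{equation}\label{eq:rough}
	h(O) \leq \pfl(O)/W < h(O)+1 \ .
\end{equation}
So a solution with smaller $h$ is strictly cheaper.
Now $h$ is a sum over the groups, which contribute as follows.
\begin{center}
	\begin{tabular}{l|ccc}
		open points in the group & $0$ & $1$ & $2$ \\ \hline
		variable group & $4$ & $\mathbf{3}$ & $6$ \\
		clause group & $\mathbf{2}$ & $3$ &
	\end{tabular}
\end{center}
Each row has its unique minimum at the quota.
Hence the reasonable solutions are exactly the minimizers of $h$, which proves (a).

For (b), let $O$ be unreasonable.
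If some group is below its quota, open a point in it.
Otherwise some group is above its quota, and we close a point in it, which leaves at least $N$ points open.
The move brings this group to its quota and so decreases $h$.
Thus $O$ is not a local optimum. \qed

\subsection[(Phi,Psi) is a Tight Reduction]{$(\Phi,\Psi)$ is a Tight Reduction}\label{subsec:tight}

Property (T1) is Lemma~\ref{lem:reasonable}(b).
For (T2), open the literals that are true under $T$.
By Lemma~\ref{lem:reasonable}(a), no edge of the transition graph leaves $\cR$.
So a path as in (T3) has at most one edge, and Lemma~\ref{lem:iso} gives (T3).
This proves Proposition~\ref{prop:mufl}. \qed

\section[The K-Means Reduction]{The $K$-Means Reduction}\label{sec:km}

\begin{proposition}\label{prop:km}
	There is a tight PLS-reduction from \SATF to unweighted \KMS.
\end{proposition}

\subsection[Modifications to (Phi,Psi)]{Modifications to $(\Phi,\Psi)$}

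Keep the point set $C$ and the map $\Psi$ from Section~\ref{subsec:construction}, and set $K=N$.
The solutions are now the $N$-element subsets of $C$.
They include all of $\cR$, and each of them costs
\[ \pkm(O) = \pfl(O) - 3WN \ . \]

\subsection{Correctness of the DKM Reduction}

A MUFL move between two distinct sets of size $N$ is a swap.
So the DKM transition graph is the subgraph of the MUFL transition graph induced by these sets, and Lemmas~\ref{lem:iso} and~\ref{lem:reasonable}(a) hold for DKM as well.

To obtain Lemma~\ref{lem:reasonable}(b) for DKM, let $O$ be unreasonable.
The quotas add up to $N=\abs{O}$, so one group is above its quota and another is below.
Close a point in the first and open a point in the second.
This swap decreases the contributions of both groups to $h$, and hence decreases the cost by \eqref{eq:rough}.

Corollary~\ref{cor:correct} and Section~\ref{subsec:tight} use only Lemmas~\ref{lem:iso} and~\ref{lem:reasonable}, so Proposition~\ref{prop:km} follows. \qed

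\medskip
Theorem~\ref{thm:sat} and Propositions~\ref{prop:mufl} and~\ref{prop:km} together prove Theorem~\ref{thm:main}.

\section{Open Problems}

Our point set has $3N+\abs{B}$ coordinates.
As in \cite{Bra17a}, the dimension is therefore linear in the number of points.
Brauer asked whether \KMS remains tightly PLS-complete in a fixed dimension.
The argument above does not answer this question, since it relies on an unbounded number of nearly equidistant groups.

\begin{thebibliography}{MMRS24}

\bibitem[ACKS15]{ACKS15}
P.~Awasthi, M.~Charikar, R.~Krishnaswamy, and A.~K. Sinop.
The hardness of approximation of Euclidean $k$-means.
In \emph{Proc. SoCG}, 2015.

\bibitem[AGK$^+$04]{AGK04}
V.~Arya, N.~Garg, R.~Khandekar, A.~Meyerson, K.~Munagala, and V.~Pandit.
Local search heuristics for $k$-median and facility location problems.
\emph{SIAM Journal on Computing}, 33(3):544--562, 2004.

\bibitem[AKP08]{AKP08}
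E.~Alekseeva, Yu.~Kochetov, and A.~Plyasunov.
Complexity of local search for the $p$-median problem.
\emph{European Journal of Operational Research}, 191(3):736--752, 2008.

\bibitem[Bra17a]{Bra17a}
S.~Brauer.
Complexity of single-swap heuristics for metric facility location and related problems.
In \emph{Proc. CIAC}, LNCS 10236, pages 116--127, 2017.
Full version: arXiv:1612.01752.

\bibitem[Bra17b]{Bra17b}
S.~Brauer.
A technical report on PLS-completeness of single-swap for unweighted metric facility location and $K$-means.
arXiv:1704.05641, 2017.

\bibitem[Bra19]{Bra19}
S.~Brauer.
Complexity of single-swap heuristics for metric facility location and related problems.
\emph{Theoretical Computer Science}, 754:88--106, 2019.

\bibitem[JPY88]{JPY88}
D.~S. Johnson, C.~H. Papadimitriou, and M.~Yannakakis.
How easy is local search?
\emph{Journal of Computer and System Sciences}, 37:79--100, 1988.

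\bibitem[KMN$^+$04]{KMN04}
T.~Kanungo, D.~M. Mount, N.~S. Netanyahu, C.~D. Piatko, R.~Silverman, and A.~Y. Wu.
A local search approximation algorithm for $k$-means clustering.
\emph{Computational Geometry}, 28:89--112, 2004.

\bibitem[MMRS24]{MMRS24}
B.~Manthey, N.~Morawietz, J.~van Rhijn, and F.~Sommer.
Complexity of local search for Euclidean clustering problems.
In \emph{Proc. ISAAC}, LIPIcs 322, article 48, 2024.
arXiv:2312.14916.

\bibitem[PSY90]{PSY90}
C.~H. Papadimitriou, A.~A. Sch\"affer, and M.~Yannakakis.
On the complexity of local search.
In \emph{Proc. STOC}, pages 438--445, 1990.

\bibitem[Sch38]{Sch38}
I.~J. Schoenberg.
Metric spaces and positive definite functions.
\emph{Transactions of the American Mathematical Society}, 44:522--536, 1938.

\bibitem[SY91]{SY91}
A.~A. Sch\"affer and M.~Yannakakis.
Simple local search problems that are hard to solve.
\emph{SIAM Journal on Computing}, 20(1):56--87, 1991.

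\bibitem[Tor52]{Tor52}
W.~S. Torgerson.
Multidimensional scaling: I. Theory and method.
\emph{Psychometrika}, 17:401--419, 1952.

\end{thebibliography}

\end{document}
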